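\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Individual Energy Budgets in First-Order Mean Field Control: a Trace Inequality Criterion for Densities Bounded Above and Below}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
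In the relaxed Lagrangian approach to mean field control, every agent obeys a budget $\int_0^T|u|^q\,dt\le R$, with $q>1$. We ask which evolutions of the population are compatible with such a constraint, for the dynamics $\dot\gamma=u$ on $\T^d$. When the density is bounded above and away from zero, we prove that the least budget is comparable to the best constant in a space-time trace inequality, minimized over the velocity fields of the evolution. In this class, a velocity in $L^a_tL^s_x$, with $a,s\ge q$, guarantees a finite budget exactly when $q/a+d(q-1)/s\le 1$, with one endpoint excluded. If the trace inequality holds uniformly on unit time intervals, the least budget exceeds the mean energy of that velocity by at most $O(T^{2/3})$. The proofs let the agents relay one another.
\end{abstract}

\section{Introduction}

Consider a large fleet of vehicles that has to be spread over a region according to a prescribed density, which changes in time. Every vehicle carries its own battery. Optimal transport tells us how much charge is needed on average, but this is of little use to the vehicles that happen to be where the density changes fast. Others may come to relieve them. These spend energy in arriving and in leaving, and since the density is prescribed, they displace further vehicles on their way. How large do the batteries have to be?

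The question is implicit in the relaxed Lagrangian approach to first-order Mean Field Control (MFC) of Mendico, Wang and Xu \cite{MWX}. In their model, an agent on the torus $\T^d$ chooses a relaxed control $(\mu_t)_{t\in[0,T]}$ subject to
\begin{equation}\label{model}
\dot\gamma(t)=\int f(\gamma(t),u,m_t)\,\mu_t(du),\qquad \int_0^T\!\!\int|u|^q\,\mu_t(du)\,dt\le R,
\end{equation}
where $m_t$ is the distribution of the population. The budget $R$ binds each agent separately. In \cite{MWX} it provides compactness, by confining $m$ to a ball of H\"older curves. Here we ask which curves $m$ such a population can actually produce. We take $f(x,u,\nu)=u$; see Remark \ref{rem:general} for other dynamics. By Jensen's inequality, the trajectories allowed by \eqref{model} then form the set
\[
\Gamma^R:=\{\gamma \mid E(\gamma)\le R\},\qquad E(\gamma):=\int_0^T|\dot\gamma(t)|^q\,dt .
\]
We are therefore looking for a probability measure on $\Gamma^R$ whose time marginals are the $m_t$.

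If only the mean of $E$ is constrained, the answer is given by the superposition principle of Ambrosio, Gigli and Savar\'e \cite{AGS} and by Lisini's theorem \cite{Lisini}. The least mean energy is the least value of $\iint|v|^q\,dm_t\,dt$ among the solutions $v$ of
\begin{equation}\label{CE}
\partial_tm+\operatorname{div}(vm)=0 .
\end{equation}
Abedi \cite{Abedi} studies the minimization of other mean path energies with given time marginals, and Cavagnari, Marigonda and Piccoli \cite{CMP} study MFC problems with a constraint on the total effort of the population. For the measure $\eta$ given by the superposition principle, Minkowski's inequality yields
\[
\|E\|_{L^{s/q}(\eta)}\le\int_0^T\|v_t\|^q_{L^s(m_t)}\,dt,\qquad s\ge q,
\]
which bounds every path only if $s=\infty$. The closest uniform estimate concerns two marginals: Bouchitt\'e, Jimenez and Rajesh \cite{BJR} bound the largest displacement in an optimal transport by a power of the mean cost, provided that the initial density is bounded below. We know of no counterpart for the energy of whole paths, with all time marginals prescribed.

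We obtain such a counterpart, in the form of a condition that is necessary and sufficient when the density is bounded above and below. For $q=2$ it is a space-time version of the form-boundedness of $|v|^2$ with respect to the Laplacian. On the scale of Lebesgue spaces it becomes, up to one endpoint, the Ladyzhenskaya--Prodi--Serrin condition $2/a+d/s\le1$.

\subsection*{Relay method}

Cut the integral curves of $v$ into pieces of energy at most $\lambda$. If the cuts are suitably randomized, they are distributed in space-time according to $\lambda^{-1}|v|^qm$. At each cut, a fresh agent arrives and exchanges its future with that of the tired one. An exchange leaves the time marginals unchanged.

Two difficulties remain. First, the relief agents belong to the population, so the others must compensate for their motion, and this creates new cuts. We show that the same relief agents can serve these cuts too. Second, the relief agents must reach the cuts with bounded energy and bounded density. By duality, this is an estimate for the value function of a control problem with a fuel constraint. A weighted average of that function over the fuel level turns out to be a good test function for the trace inequality.

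Several ingredients have precedents. The duality between measures on paths with controlled density and path integrals is that of the theory of the modulus \cite{ADS}. Integrating a Hamilton--Jacobi inequality to bound the gradient is standard in first-order mean field games. It is used, for instance, by Cardaliaguet, Porretta and Tonon \cite{CPT}, whose integrability threshold for the right-hand side matches ours for $|v|^q$ when $a=s$. The proof of necessity is an absorption argument of the kind that derives trace inequalities from Riccati equations \cite{HMV}. Finally, the exponent $d/(d-1)$ that appears below is also the threshold in Wolansky's estimates for small perturbations of a measure \cite{Wolansky}.

\subsection{Assumptions}

\textbf{Throughout the paper, $1<q<\infty$, $r=q/(q-1)$, $T>0$ and $Q=[0,T]\times\T^d$.}

\medskip

A \emph{flow} is a narrowly continuous map $m:[0,T]\to\PP(\T^d)$. A \emph{velocity} of $m$ is a Borel field $v:Q\to\R^d$ such that the measure
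\[
\sigma_v:=|v(t,x)|^q\,m_t(dx)\,dt
\]
is finite and \eqref{CE} holds in distributions on $(0,T)\times\T^d$. We use two assumptions on the flow. Each statement says which of them it needs.
\begin{enumerate}[\bfseries (M1)]
\item There is $c\in(0,1]$ such that $m_t\ge c\,dx$ for all $t\in[0,T]$.
\item There is $M\in[1,\infty)$ such that $m_t\le M\,dx$ for all $t\in[0,T]$.
\end{enumerate}

\subsection{Main results}

A \emph{lift} of $m$ is a probability measure $\eta$ on continuous paths such that $e_t\sharp\eta=m_t$ for all $t$, where $e_t(\gamma)=\gamma(t)$. If $\int E\,d\eta<\infty$, its \emph{mean velocity} is the conditional expectation of $\dot\gamma(t)$ given $\gamma(t)=x$. This is a velocity of $m$; see Appendix \ref{app:notation}.

\begin{definition}
The \textbf{least individual budget} and the \textbf{action} of a flow $m$ are
\begin{align*}
\RR(m)&:=\inf\{R\ge0\mid m\text{ has a lift concentrated on }\Gamma^R\},\\
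\Act(m)&:=\inf\{\sigma_v(Q)\mid v\text{ is a velocity of }m\}.
\end{align*}
\end{definition}

The sets $\Gamma^R$ are compact, so the first infimum is attained when it is finite. Thus $m$ can be produced under \eqref{model}, with $f=u$, if and only if $R\ge\RR(m)$. Jensen's inequality gives $\Act(m)\le\RR(m)$.

For a Lipschitz function $\varphi:Q\to[0,\infty)$, put
\[
\VV(\varphi):=\int_{\T^d}\big(\varphi(0,x)^r+\varphi(T,x)^r\big)\,dx+\int_Q|\partial_t(\varphi^r)|\,dx\,dt,
\qquad
\DD(\varphi):=\int_Q|\nabla\varphi|^r\,dx\,dt .
\]

\begin{definition}
The \textbf{trace constant} $\kappa(\sigma)$ of a finite measure $\sigma$ on $Q$ is the least $\kappa\ge0$ such that
\begin{equation}\label{trace}
\int_Q\varphi^r\,d\sigma\le\kappa\,\VV(\varphi)+\kappa^r\,\DD(\varphi)\qquad\text{for all Lipschitz }\varphi\ge0 .
\end{equation}
It is $+\infty$ if there is no such $\kappa$. For a flow $m$, we set
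\[
\KK(m):=\inf\{\kappa(\sigma_v)\mid v\text{ is a velocity of }m\}.
\]
\end{definition}

Our first theorem compares the Lagrangian quantity $\RR(m)$ with the Eulerian quantity $\KK(m)$. The constants depend neither on the dimension nor on the horizon.

\begin{theorem}\label{thm:main}
Let $m$ be a flow. There is a constant $C$, depending only on $q$, for which the following hold.
\begin{enumerate}[(1)]
\item Under (M2), $\KK(m)\le\frac r2M\,\RR(m)$.
\item Under (M1), $\RR(m)\le Cc^{-1}\KK(m)$. More precisely, let $v$ be a velocity with $\kappa:=\kappa(\sigma_v)<\infty$, and let $\delta\in(0,\frac12]$. Then $m$ has a lift $\eta$ with mean velocity $v$ such that
\[
E\le\frac{C\kappa}{c\,\delta}\quad\eta\text{-a.e.},\qquad\int E\,d\eta\le\sigma_v(Q)+C\delta\kappa .
\]
\end{enumerate}
\end{theorem}

The second theorem determines which integrability conditions ensure a finite budget. For $a,s\in[q,\infty]$, let $\|v\|_{a,s}$ be the norm of $t\mapsto\|v(t,\cdot)\|_{L^s(m_t)}$ in $L^a(0,T)$. We read $d/(d-1)$ as $\infty$ when $d=1$.

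\begin{definition}
A pair $(a,s)\in[q,\infty]^2$ is \textbf{admissible} if
\begin{equation}\label{LPS}
\frac qa+\frac{d(q-1)}s\le1
\end{equation}
and we are not in the case $a=\infty$, $s=q=d/(d-1)$.
\end{definition}

\begin{theorem}\label{thm:LPS}
Let $a,s\in[q,\infty]$.
\begin{enumerate}[(1)]
\item Suppose that $(a,s)$ is admissible. Let $m$ satisfy (M1), and also (M2) if $s>q$. Then, for every velocity $v$ of $m$,
\[
\RR(m)\le C\Big(\|v\|_{a,s}^{q}+\|v\|_{a,s}^{q/(1+d/s)}\Big),
\]
where $C$ depends only on $d,q,a,s,T,c$ and, if $s>q$, on $M$.
\item If $(a,s)$ is not admissible, there is a flow $m$ with $\frac12dx\le m_t\le\frac32dx$ which has a velocity with $\|v\|_{a,s}<\infty$, and for which $\RR(m)=\infty$.
\end{enumerate}
\end{theorem}

In particular, a finite action does not imply a finite budget, in any dimension. The choice $(a,s)=(\infty,q)$ corresponds to flows that are Lipschitz for the Wasserstein distance $d_q$. All such flows satisfying (M1) have a finite budget if and only if $q<d/(d-1)$. For the quadratic energy, this means $d=1$.

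The last theorem removes the multiplicative constant over long horizons.

\begin{theorem}\label{thm:long}
Let $T\ge1$, let $m$ satisfy (M1) and (M2), and let $v$ be a velocity of $m$. Suppose that the trace constant of $\sigma_v$, computed on any time interval of length one, is at most $\kappa<\infty$. Then
\[
\RR(m)\le\int_0^T\!\!\int_{\T^d}|v|^q\,dm_t\,dt+C\,T^{2/3},\qquad C=C(d,q,c,M,\kappa).
\]
In particular, if $q<d/(d-1)$ and $m$ satisfies (M1), (M2) and is $\Lambda$-Lipschitz for $d_q$, then
\[
0\le\RR(m)-\Act(m)\le C(d,q,c,M,\Lambda)\,T^{2/3}.
\]
\end{theorem}

We do not claim that the exponent $2/3$ is optimal.

\begin{remark}\label{rem:general}
The lifts we construct use ordinary controls, but agents that start from the same point may follow different paths. The finiteness criteria extend to continuous dynamics $f$ with the following two properties, for some $1\le p<q$. First, $|f|\le C(1+|u|^p)$, as in \cite{MWX}. Second, for all $(x,\nu)$, every $b\in\R^d$ equals $f(x,u,\nu)$ for some $u$ with $|u|^p\le C(1+|b|)$. Indeed, by Jensen's inequality in one direction and a measurable choice of $u$ in the other, $m$ can then be produced under \eqref{model} for some $R$ if and only if $\RR(m)<\infty$ for the exponent $q/p$.
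\end{remark}

\medskip
\noindent\textbf{Structure of this paper.} Section \ref{sec:existence} develops the relay method and proves Theorem \ref{thm:main}. Section \ref{sec:LPS} proves Theorem \ref{thm:LPS}. It also shows that (M1) cannot be dropped, and that the agents cannot simply follow the given velocity. Theorem \ref{thm:long} is proved in Section \ref{sec:long}. Appendix \ref{app:notation} fixes the notation, and Appendix \ref{app:tools} states the classical results that we use.

\section{Existence of lifts with bounded energy}\label{sec:existence}

In this section, $C$ denotes constants that depend only on $q$.

\subsection{Proof of the properties of relief plans}

A \emph{relief plan with budget $S>0$} is a finite measure $\pi$ on $\Gamma^S\times[0,T]$. A pair $(\beta,\tau)$ represents an agent who follows $\beta$ and is available for an exchange at time $\tau$. We write $\bar\pi$ for the first marginal of $\pi$, and $\hat\pi$ for the image of $\pi$ under $(\beta,\tau)\mapsto(\tau,\beta(\tau))\in Q$.

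If $\eta$ is a finite measure on paths with $\int E\,d\eta<\infty$, its \emph{energy measure} $\sigma_\eta$ on $Q$ is defined by
\[
\int_Q\phi\,d\sigma_\eta=\int\!\!\int_0^T\phi(t,\gamma(t))\,|\dot\gamma(t)|^q\,dt\,\eta(d\gamma).
\]

\begin{lemma}\label{lem:relay}
Let $\eta$ be a finite measure on paths with $\int E\,d\eta<\infty$. Let $\pi$ be a relief plan with budget $S$ such that $\sigma_\eta\le\lambda\hat\pi$ for some $\lambda>0$. Then there is a finite measure $\eta^*$ on $\Gamma^{\lambda+2S}$ such that
\begin{equation}\label{same}
\int\!\!\int_0^TF(t,\gamma,\dot\gamma)\,dt\,d\eta^*=\int\!\!\int_0^TF(t,\gamma,\dot\gamma)\,dt\,d(\eta+\bar\pi)
\end{equation}
for every Borel $F\ge0$. In particular, $\eta^*$ and $\eta+\bar\pi$ have the same time marginals, mean velocity and total energy.
\end{lemma}

\begin{proof}
Write $\sigma_\eta=\lambda h\hat\pi$ with $0\le h\le1$. The paths in the part $(1-h(\tau,\beta(\tau)))\pi$ of the plan can be kept as they are. So we may assume that $\sigma_\eta=\lambda\hat\pi$. Let $\pi_{t,x}$ be the conditional law of $\beta$ under $\pi$, given $(\tau,\beta(\tau))=(t,x)$.

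Draw $\gamma$ according to $\eta$ and, independently, $\theta$ uniformly in $(0,\lambda)$. For $0<z<E(\gamma)$, let $t_\gamma(z)$ be the first time $t$ at which $\int_0^t|\dot\gamma|^q=z$. Let $\tau_1<\dots<\tau_N$, with $N\ge0$, be the values of $t_\gamma$ at those of the levels $\theta,\theta+\lambda,\theta+2\lambda,\dots$ that are less than $E(\gamma)$. Given $(\gamma,\theta)$, draw independent paths $\beta_k$ with laws $\pi_{\tau_k,\gamma(\tau_k)}$, for $1\le k\le N$. Denote by $\EE$ the integral with respect to the resulting finite measure.

The map $t_\gamma$ sends the Lebesgue measure on $(0,E(\gamma))$ to $|\dot\gamma|^qdt$. Hence, for every Borel $\phi\ge0$,
\[
\EE\sum_{k=1}^N\phi(\tau_k,\gamma(\tau_k))
=\frac1\lambda\int\!\!\int_0^{E(\gamma)}\phi\big(t_\gamma(z),\gamma(t_\gamma(z))\big)\,dz\,d\eta
=\frac1\lambda\int\phi\,d\sigma_\eta=\int\phi\,d\hat\pi .
\]
It follows that the $\beta_k$ are almost surely well defined, that $\beta_k(\tau_k)=\gamma(\tau_k)$, and that $\EE\sum_{k=1}^N\delta_{\beta_k}=\bar\pi$.

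Put $\tau_0=0$, $\tau_{N+1}=T$ and $\beta_0=\beta_{N+1}=\gamma$. For $0\le k\le N$, define
\[
\gamma_k:=\begin{cases}
\beta_k&\text{on }[0,\tau_k],\\
\gamma&\text{on }[\tau_k,\tau_{k+1}],\\
\beta_{k+1}&\text{on }[\tau_{k+1},T].
\end{cases}
\]
These paths are continuous, and $E(\gamma_k)\le S+\lambda+S$. On the interval $(\tau_i,\tau_{i+1})$ we have
\[
(\gamma_0,\dots,\gamma_N)=(\beta_1,\dots,\beta_i,\gamma,\beta_{i+1},\dots,\beta_N).
\]
Therefore $\eta^*:=\EE\sum_{k=0}^N\delta_{\gamma_k}$ satisfies \eqref{same}. The time marginals agree for almost every $t$, and then for every $t$ by continuity.
\end{proof}

We now take the relief agents from the population itself. No bound on the density of $m$ is needed at this stage.

\begin{proposition}\label{prop:relay}
Let $v$ be a velocity of a flow $m$. Let $\pi_0$ be a relief plan with budget $S$ such that, for some $B>0$,
\begin{equation}\label{relief}
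\hat\pi_0=\sigma_v,\qquad e_t\sharp\bar\pi_0\le B\,m_t\quad\forall t\in[0,T].
\end{equation}
Then, for every $\delta\in(0,\frac12]$, the flow $m$ has a lift $\eta^*$ with mean velocity $v$ such that
\[
E\le C\Big(S+\frac B\delta\Big)\quad\eta^*\text{-a.e.},\qquad\int E\,d\eta^*\le(1+C\delta)\,\sigma_v(Q)+C\delta S .
\]
\end{proposition}

\begin{proof}
Put $\eps=\delta/B$. We can write $\eps\,e_t\sharp\bar\pi_0=h(t,\cdot)\,m_t$ with $h$ Borel and $0\le h\le\delta$. Let $w$ be the mean velocity of $\bar\pi_0$. By \eqref{jensen},
\[
h|w|^q\,m_t\,dt\le\eps\,\sigma_{\bar\pi_0}.
\]
By linearity, the remaining population $m'_t=(1-h)m_t$ solves the continuity equation with velocity $v'=(v-hw)/(1-h)$. By convexity,
\[
|v-hw|^q\le(1+h)^{q-1}\big(|v|^q+h|w|^q\big).
\]
Let $\eta$ be the measure given by the superposition principle (Theorem \ref{thm:super}) for $(m',v')$. The last two inequalities yield
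\begin{equation}\label{rest}
\sigma_\eta=|v'|^qm'_t\,dt\le\omega\,(\sigma_v+\eps\,\sigma_{\bar\pi_0}),\qquad\omega:=\Big(\frac{1+\delta}{1-\delta}\Big)^{q-1}\le1+C\delta .
\end{equation}

The second term in \eqref{rest} is the work caused by the relief agents. It is located on their own paths, so they can serve it themselves. Let $\pi_1$ be the relief plan with $\bar\pi_1=\bar\pi_0$ under which $\tau$, given $\beta$, has law $|\dot\beta(\tau)|^q\,d\tau/E(\beta)$. If $E(\beta)=0$, take $\tau=0$. Since $E(\beta)\le S$, we have $\sigma_{\bar\pi_0}\le S\hat\pi_1$. The plan $\pi:=\frac\eps2(\pi_0+\pi_1)$ then satisfies
\[
\bar\pi=\eps\bar\pi_0,\qquad\sigma_\eta\le\lambda\hat\pi\quad\text{with }\lambda:=2\omega\max\{1/\eps,S\}.
\]

The measure $\eta+\bar\pi$ is a lift of $m$ with mean velocity $v$. By Lemma \ref{lem:relay}, the same is true of a measure $\eta^*$ on $\Gamma^{\lambda+2S}$. Finally, $\eps\bar\pi_0$ has mass at most $\delta$, so that $\eps\,\sigma_{\bar\pi_0}(Q)\le\delta S$. By \eqref{same} and \eqref{rest},
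\[
\int E\,d\eta^*\le\omega\big(\sigma_v(Q)+\delta S\big)+\delta S .\qedhere
\]
\end{proof}

\begin{remark}
Conversely, let $\eta$ be a lift on $\Gamma^R$ with mean velocity $v$. The plan $\pi=|\dot\gamma(\tau)|^q\,d\tau\,\eta(d\gamma)$ satisfies $\hat\pi=\sigma_\eta\ge\sigma_v$, so a part of it satisfies \eqref{relief} with $S=B=R$. Thus, for an arbitrary flow, $\RR(m)$ is comparable to the infimum of $S+B$ over all velocities and plans satisfying \eqref{relief}.
\end{remark}

\subsection{Proof of the trace inequality criterion}

Let $g\ge0$ be a smooth function on $Q$. For $(t,x)\in Q$ and $z\ge0$, consider the value function with fuel $z$,
\[
W(t,x,z):=\inf\left\{\int_t^Tg(\tau,\gamma(\tau))\,d\tau\ \middle|\ \gamma(t)=x,\ \int_t^T|\dot\gamma|^q\le z\right\}.
\]

\begin{lemma}\label{lem:HJ}
If a finite measure $\sigma$ satisfies \eqref{trace} with some $\kappa>0$, then
\[
\int_QW(t,x,\kappa)\,\sigma(dt,dx)\le(2+2^r)\,\kappa\,\|g\|_{L^1(Q)} .
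\]
\end{lemma}

\begin{proof}
We can write
\[
W(t,x,z)=\inf_\xi\int_0^{T-t}g\big(t+\tau,\,x+z^{1/q}\xi(\tau)\big)\,d\tau,
\]
where $\xi:[0,T]\to\R^d$ satisfies $\xi(0)=0$ and $\int_0^T|\dot\xi|^q\le1$. Since $|\xi|\le T^{1/r}$, the function $W$ is Lipschitz in $(t,x,z^{1/q})$, and hence differentiable almost everywhere. It is nonnegative, nonincreasing in $z$, and zero at $t=T$.

Moving at a constant velocity $b\in\R^d$ for a short time $\tau$ gives, for $z>0$,
\[
W(t,x,z)\le\tau g(t,x)+o(\tau)+W(t+\tau,\,x+\tau b,\,z-\tau|b|^q).
\]
Put $G:=g+\partial_tW$. At each interior point of differentiability, we obtain
\[
G+\langle\nabla W,b\rangle+|b|^q|\partial_zW|\ge0\qquad\forall b\in\R^d .
\]
Thus $G\ge0$, and $|\nabla W|\le G/\varrho+\varrho^{q-1}|\partial_zW|$ for every $\varrho>0$. Take $\varrho^q=G/|\partial_zW|$, or pass to a limit if one of these two quantities vanishes. This gives
\begin{equation}\label{HJ1}
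|\nabla W|\le2\,G^{1/r}|\partial_zW|^{1/q}\qquad\text{a.e.}
\end{equation}
Moreover, for almost every $z$,
\begin{equation}\label{HJ2}
\int_QG(t,x,z)\,dx\,dt=\|g\|_{L^1}-\int_{\T^d}W(0,x,z)\,dx\le\|g\|_{L^1}.
\end{equation}

We have no useful pointwise bound on $\partial_zW$, so we average over the fuel level. Define
\[
U(t,x):=\frac r{\kappa^r}\int_0^\kappa z^{r-1}W(t,x,z)\,dz .
\]
The weight has integral one. Therefore $U$ is Lipschitz, $U\ge W(\cdot,\cdot,\kappa)$, $U(T,\cdot)=0$ and $\partial_tU\ge-g$. An integration by parts gives
\[
\int_0^\kappa z^r|\partial_zW|\,dz=-\kappa^rW(t,x,\kappa)+r\int_0^\kappa z^{r-1}W\,dz\le\kappa^rU .
\]
We combine this with \eqref{HJ1} and H\"older's inequality. Since $(r-1)q=r$, we find that, almost everywhere in $Q$,
\begin{equation}\label{HJ3}
|\nabla U|\le\frac{2r}{\kappa^r}\Big(\int_0^\kappa G\,dz\Big)^{1/r}\Big(\int_0^\kappa z^r|\partial_zW|\,dz\Big)^{1/q}
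\le\frac{2r}\kappa\Big(\int_0^\kappa G\,dz\Big)^{1/r}U^{1/q}.
\end{equation}

For $\eps>0$, the function $\varphi=(U+\eps)^{1/r}$ is Lipschitz, and $\nabla\varphi=r^{-1}(U+\eps)^{-1/q}\nabla U$. By \eqref{HJ2} and \eqref{HJ3},
\[
\DD(\varphi)\le2^r\kappa^{1-r}\|g\|_{L^1}.
\]
Since $\int U(0,x)\,dx=-\int_Q\partial_tU$, we also have
\[
\VV(\varphi)=2\eps+\int_Q\big(|\partial_tU|-\partial_tU\big)\le2\eps+2\|g\|_{L^1}.
\]
Insert $\varphi$ in \eqref{trace} and let $\eps\to0$.
\end{proof}

\begin{proposition}\label{prop:plan}
Let $\sigma$ be a finite measure satisfying \eqref{trace} with some $\kappa>0$. Then there is a relief plan $\pi$ with budget $2\kappa$ such that
\[
\hat\pi=\sigma,\qquad e_t\sharp\bar\pi\le2(2+2^r)\,\kappa\,dx\quad\forall t\in[0,T].
\]
\end{proposition}

\begin{proof}
Let $\Pi$ be the set of relief plans with budget $2\kappa$ and $\hat\pi=\sigma$. It is convex and narrowly compact, and constant paths show that it is not empty. For $\pi\in\Pi$ and smooth $g\ge0$, put
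\[
\Psi(\pi,g):=\int\!\!\int_0^Tg(t,\beta(t))\,dt\,\bar\pi(d\beta)-2(2+2^r)\,\kappa\int_Qg .
\]
This function is affine and continuous in each variable.

Fix $g$. By Theorem \ref{thm:select}, there is a Borel choice $\beta_{t,x}$ of a path that minimizes $\int_0^Tg(\tau,\beta(\tau))\,d\tau$ among the $\beta\in\Gamma^{2\kappa}$ with $\beta(t)=x$. The minimum is at most $W(t,x,\kappa)+W^-(t,x,\kappa)$, where $W^-$ is defined like $W$ with $[0,t]$ in place of $[t,T]$. The functionals $\VV$ and $\DD$ are invariant under time reversal, so Lemma \ref{lem:HJ} applies to $W^-$ too. The image $\pi$ of $\sigma$ under $(t,x)\mapsto(\beta_{t,x},t)$ therefore belongs to $\Pi$ and satisfies $\Psi(\pi,g)\le0$.

By the minimax theorem (Theorem \ref{thm:minimax}), there is a single $\pi\in\Pi$ with $\Psi(\pi,g)\le0$ for all $g$. This is the required bound for almost every $t$, and it extends to every $t$ by continuity.
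\end{proof}

\begin{proposition}\label{prop:necessary}
Let $m$ satisfy (M2), and let $\eta$ be a lift of $m$ concentrated on $\Gamma^R$. Then $\kappa(\sigma_\eta)\le rMR/2$.
\end{proposition}

\begin{proof}
Let $\varphi\ge0$ be Lipschitz, and put $I:=\int\varphi^r\,d\sigma_\eta<\infty$. The budget gives
\[
I\le R\int\max_t\varphi(t,\gamma(t))^r\,d\eta .
\]
By (M2) and Rademacher's theorem, $\varphi$ is differentiable at $(t,\gamma(t))$ for $dt\otimes\eta$-almost every $(t,\gamma)$. Hence, for $\eta$-almost every $\gamma$,
\[
2\max_t\varphi(t,\gamma(t))^r\le\varphi(0,\gamma(0))^r+\varphi(T,\gamma(T))^r+\int_0^T\Big(|\partial_t(\varphi^r)|+r\varphi^{r-1}|\nabla\varphi|\,|\dot\gamma|\Big)dt,
\]
where the integrand is evaluated along $\gamma$. Integrate with respect to $\eta$ and apply (M2), H\"older's inequality and Young's inequality:
\[
I\le\frac{RM}2\VV(\varphi)+\frac{rR}2I^{1/q}\big(M\DD(\varphi)\big)^{1/r}
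\le\frac{RM}2\VV(\varphi)+\frac Iq+\frac1r\Big(\frac{rR}2\Big)^rM\,\DD(\varphi).
\]
We absorb $I/q$, multiply by $r$ and use $M\le M^r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(1) The mean velocity $v$ of a lift $\eta$ satisfies $\sigma_v\le\sigma_\eta$ by \eqref{jensen}. The claim follows from Proposition \ref{prop:necessary}.

(2) Testing \eqref{trace} with $\varphi=1$ gives $\sigma_v(Q)\le2\kappa$. If $\kappa=0$, then $m$ is constant in time and constant paths provide the lift. Otherwise, Proposition \ref{prop:plan} and (M1) give a plan satisfying \eqref{relief} with $S=2\kappa$ and $B=2(2+2^r)\kappa/c$. Proposition \ref{prop:relay} then yields both estimates. Taking $\delta=\frac12$ and the infimum over $v$, we get $\RR(m)\le Cc^{-1}\KK(m)$.
\end{proof}

\section{Existence and non-existence under integrability conditions}\label{sec:LPS}

We will use the elementary bound
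\begin{equation}\label{supV}
\max_{t}\int_{\T^d}\varphi(t,x)^r\,dx\le\VV(\varphi).
\end{equation}

\begin{lemma}\label{lem:GN}
Let $(a,s)$ be admissible, and let $v$ be a velocity of a flow $m$. If $s>q$, assume (M2). Then
\[
\kappa(\sigma_v)\le C\big(H+H^{1/(1+d/s)}\big),\qquad H:=\|v\|_{a,s}^q,
\]
where $C$ depends only on $d,q,a,s,T$ and, if $s>q$, on $M$.
\end{lemma}

\begin{proof}
Put $\theta=d(q-1)/s\in[0,1]$, and define $\alpha\in[r,\infty]$ by
\[
\frac1\alpha=\frac1r\Big(1-\frac qs\Big)=\frac1r-\frac\theta d .
\]
Under \eqref{LPS}, the case $\theta=1$, $\alpha=\infty$ occurs only for the excluded pair. So Theorem \ref{thm:GN} applies. Let $h(t)=\|v(t,\cdot)\|_{L^s(m_t)}^q$. For almost every $t$, H\"older's inequality and Theorem \ref{thm:GN} give
\[
\int\varphi^r|v|^q\,dm_t\le M^{1-q/s}h(t)\,\|\varphi\|_{L^\alpha}^r
\le Ch(t)\Big(\|\varphi\|_{L^r}^r+\|\varphi\|_{L^r}^{r(1-\theta)}\|\nabla\varphi\|_{L^r}^{r\theta}\Big).
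\]
The norms of $\varphi(t,\cdot)$ are taken with respect to $dx$, and the factor involving $M$ is absent if $s=q$. Condition \eqref{LPS} says that $a/q\ge1/(1-\theta)$. We integrate in time, using \eqref{supV} and H\"older's inequality, and obtain
\[
\int_Q\varphi^r\,d\sigma_v\le C_1H\big(\VV(\varphi)+\VV(\varphi)^{1-\theta}\DD(\varphi)^\theta\big).
\]
Let $\kappa_1=(C_1H)^{1/(1+d/s)}$. Since $1-\theta+r\theta=1+d/s$,
\[
C_1H\,\VV^{1-\theta}\DD^\theta=(\kappa_1\VV)^{1-\theta}(\kappa_1^r\DD)^\theta\le\kappa_1\VV+\kappa_1^r\DD .
\]
Thus \eqref{trace} holds with $\kappa=C_1H+\kappa_1$.
\end{proof}

A counterexample has to rule out all the velocities of a flow at once. We achieve this with densities that oscillate rapidly inside a small ball $B_\ell$.

\begin{lemma}\label{lem:block}
There is $c_1=c_1(d,q)>0$ with the following property. Let $I=[t_0,t_0+\tau]$ with $\tau>0$, let $\ell\in(0,\frac14)$, and let $V>0$. Then there is a flow on $I$ with a smooth density $\rho$ such that:
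\begin{enumerate}[(1)]
\item $\frac12\le\rho\le\frac32$, and $\rho=1$ outside $B_\ell$ and at both ends of $I$;
\item the flow has a smooth velocity $v$, supported in $I\times B_\ell$, with $|v|\le V$;
\item every velocity $\tilde v$ of the flow satisfies $\sigma_{\tilde v}(I\times B_\ell)\ge c_1V^q\tau\ell^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a nonzero smooth function $\chi:\R^d\to[0,1]$ with compact support in the open unit ball. Let $N\ge\|\nabla\chi\|_\infty/\ell$ be a real number with $\sin(NV\tau)=0$. Define
\[
\psi(t,x)=\frac1{4N}\chi\Big(\frac x\ell\Big)\sin(Nx_1)\sin\big(NV(t-t_0)\big),\qquad
\rho=1+\partial_{x_1}\psi,\qquad\rho v=(-\partial_t\psi,0,\dots,0).
\]
Then \eqref{CE}, (1) and (2) hold.

The function $\zeta(x)=N^{-1}\chi(x/\ell)\cos(Nx_1)$ is supported in $B_\ell$, and $|\nabla\zeta|\le2$. For any velocity $\tilde v$ and almost every $t\in I$, the continuity equation gives
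\[
2\int_{B_\ell}|\tilde v|\rho\,dx\ge\Big|\frac d{dt}\int\zeta\rho\,dx\Big|=\frac V4\,\big|\cos\big(NV(t-t_0)\big)\big|\,|J_N|,
\]
where
\[
J_N:=-\int\chi(x/\ell)\sin(Nx_1)\,\partial_{x_1}\zeta\,dx\longrightarrow\frac{\ell^d}2\int\chi^2\qquad\text{as }N\to\infty .
\]
Choose $N$ so large that $J_N\ge\frac14\ell^d\int\chi^2$. The modulus of the cosine has mean greater than $\frac12$ on $I$. Hence $\int_I\int_{B_\ell}|\tilde v|\rho\ge c_0V\tau\ell^d$ with $c_0=c_0(d)>0$. Point (3) follows from H\"older's inequality, because $\rho\le\frac32$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LPS}]
(1) Combine Lemma \ref{lem:GN} with Theorem \ref{thm:main}(2).

(2) For $k\in\N$, we choose below $\tau_k\le2^{-k}T$, radii $\ell_k\to0$ and speeds $V_k$. Put $I_k=[2^{-k}T,2^{-k}T+\tau_k]$. Define $(m,v)$ on each $I_k$ by Lemma \ref{lem:block}, and let $m_t=dx$, $v=0$ at all other times. The intervals accumulate only at $t=0$, where $m$ is narrowly continuous because $\ell_k\to0$. Thus $m$ is a flow with density in $[\frac12,\frac32]$, and $v$ is a velocity of $m$ as soon as $\|v\|_{a,s}<\infty$.

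Suppose that $\RR(m)<\infty$. By Theorem \ref{thm:main}(1), some velocity of $m$ has a finite trace constant. By Lemma \ref{lem:block}(3), there is then $C_2<\infty$ such that
\begin{equation}\label{test}
V_k^q\tau_k\ell_k^d\le C_2\big(\VV(\varphi)+\DD(\varphi)\big)
\end{equation}
for every $k$ and every Lipschitz $\varphi\ge0$ equal to $1$ on $I_k\times B_{\ell_k}$. We choose the parameters so that this is impossible.

\emph{First case: \eqref{LPS} fails.} Multiplying the reversed inequality by $r/q$, we see that
\[
2\eps:=\frac ra+\frac ds-\frac rq>0 .
\]
Take $\ell_k=2^{-k}\min\{T,\frac14\}$, $\tau_k=\ell_k^r$ and $V_k=\ell_k^{-r/q-\eps}$. Then
\[
\|v\|_{a,s}\le C\sum_kV_k\tau_k^{1/a}\ell_k^{d/s}=C\sum_k\ell_k^\eps<\infty .
\]
The function
\[
\varphi(t,x)=\Big(1-\frac{\operatorname{dist}(t,I_k)}{\tau_k}\Big)_+\Big(1-\frac{\operatorname{dist}(x,B_{\ell_k})}{\ell_k}\Big)_+
\]
satisfies $\VV(\varphi)\le C\ell_k^d$ and $\DD(\varphi)\le C\tau_k\ell_k^{d-r}=C\ell_k^d$. The left-hand side of \eqref{test} equals $\ell_k^{d-q\eps}$, which gives a contradiction for large $k$.

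\emph{Second case: $a=\infty$ and $s=q=d/(d-1)$.} Here $r=d\ge2$. The time-independent function
\[
\varphi_\ell(x)=\min\Big\{1,\frac{\log_+(1/(4|x|))}{\log(1/(4\ell))}\Big\}
\]
equals $1$ on $B_\ell$. As $\ell\to0$, we have $\VV(\varphi_\ell)\to0$ and $\DD(\varphi_\ell)=CT\,(\log(1/(4\ell)))^{1-d}\to0$. Take $\tau_k=2^{-k}T$, then $\ell_k\to0$ with $\VV(\varphi_{\ell_k})+\DD(\varphi_{\ell_k})\le\tau_k/k$, and finally $V_k=\ell_k^{-d/q}$. Then $\|v\|_{\infty,q}<\infty$, whereas \eqref{test} gives $1\le C_2/k$ for all $k$.
\end{proof}

\begin{remark}[The lower bound on the density is needed]
Take closed balls $D_k\subset\T^d$ with radii proportional to $2^{-k}$, each at positive distance from the union of the others. Inside $D_k$, let a ball of half the radius move back and forth at speed $k$. Let $m_t$ be the normalized Lebesgue measure on the union of the moving balls. Then (M2) holds and $\|v\|_{\infty,s}<\infty$ for all $s<\infty$, so $\KK(m)<\infty$ by Lemma \ref{lem:GN}. Under any lift, the agents starting in $D_k$ remain there, and their centre of mass moves at speed $k$. Their mean energy is at least $Tk^q$, and so $\RR(m)=\infty$.
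\end{remark}

\begin{remark}[Following the mean velocity is not enough]
Fix $s<\infty$ with $(\infty,s)$ admissible. In the construction above, take $\tau_k=2^{-k}T$ and $V_k=\ell_k^{-d/s}$, with $\ell_k$ so small that $V_k^q\tau_k\to\infty$. Then $\|v\|_{\infty,s}<\infty$, so $m$ has a lift with bounded energy and mean velocity $v$. Consider instead any lift carried by integral curves of $v$. During $I_k$, only the agents that are in $B_{\ell_k}$ at the start of $I_k$ can move. Their mass is at most $C\ell_k^d$, and they spend at least $c_1V_k^q\tau_k\ell_k^d$. Hence $E$ is not essentially bounded under this lift.

This shows that averaging the controls of the agents located at the same point, as is done in \cite[Section 3]{MWX}, need not preserve an individual budget. No result of \cite{MWX} is used in our proofs.
\end{remark}

\section{Existence of nearly balanced lifts over long horizons}\label{sec:long}

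In this section, $m$, $v$ and $\kappa$ are as in the first part of Theorem \ref{thm:long}, and $C$ depends only on $d,q,c,M,\kappa$.

The trace constant does not increase when the time interval is reduced to a subinterval $[t_0,t_1]$. To see this, extend a test function for $t>t_1$ by $\varphi(t_1,x)(1-(t-t_1)/\eps)_+$, and in the same way for $t<t_0$. The extension has the same value of $\VV$, and its value of $\DD$ converges to the original one as $\eps\to0$. So the trace constant of $\sigma_v$ is at most $\kappa$ on every interval of length at most one.

The next lemma reshuffles the whole population at a bounded cost per agent. Passing through an independent intermediate position, as in point (2), is the device used by Brenier \cite{Brenier} for incompressible flows.

\begin{lemma}\label{lem:shuffle}
\begin{enumerate}[(1)]
\item On each interval $[t,t+1]\subset[0,T]$, the flow $m$ has a lift with $E\le C$ under which $\gamma(t)$ and $\gamma(t+1)$ are independent.
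\item On each interval $[t,t+2]\subset[0,T]$, every coupling of $m_t$ and $m_{t+2}$ is the law of the endpoints under some lift of $m$ with $E\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Divide the interval into $N=\lceil2^{d+1}M/c\rceil$ equal parts, and let $[t_0,t_1]$ be one of them. Let $X$ and $Y$ be independent, with laws $m_{t_0}$ and $m_{t_1}$. Regard them as points of $[0,1)^d$, and join them by a segment traversed at constant speed during $[t_0,t_1]$. The speed is at most $N\sqrt d$. In the combination $(1-\theta)X+\theta Y$, one coefficient is at least $\frac12$. Conditioning on the other variable, we see that the law $n_\tau$ of the position at time $\tau$ satisfies $n_\tau\le2^dM\,dx$.

Consequently,
\[
m'_\tau:=\frac{m_\tau-n_\tau/N}{1-1/N}
\]
is a flow on $[t_0,t_1]$ with $m'_\tau\ge\frac c2\,dx$, and it agrees with $m$ at $t_0$ and $t_1$. Taking the same combination of the fluxes, we get a velocity $v'$ of $m'$ with $|v'|\,m'_\tau\le2\big(|v|\,m_\tau+\sqrt d\,2^dM\,dx\big)$. The density bounds then give
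\[
|v'|^qm'_\tau\le C\big(|v|^qm_\tau+dx\big).
\]
By \eqref{supV}, the trace constant of $|v'|^qm'_\tau\,d\tau$ is at most $C$. By Theorem \ref{thm:main}(2), $m'$ has a lift with $E\le C$.

Now give each agent a label $i$, uniform in $\{1,\dots,N\}$ and independent of its initial position, which has law $m_t$. On the $i$-th part, the agent follows the segment to a new independent point $Y$. On each other part, it follows the lift of the corresponding $m'$, conditioned on its current position.

On each part, both rules carry $m_{t_0}$ to $m_{t_1}$. Hence, at every division point, the position has the prescribed law conditionally on the label. Inside a part, its law is $\frac1Nn_\tau+(1-\frac1N)m'_\tau=m_\tau$. We have thus defined a lift of $m$, and $E\le C$. Conditionally on the label $i$ and on the initial position, the position at the end of the $i$-th part has the prescribed law, and so does the final position. The two endpoints are therefore independent.

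(2) Let $(X,Y)$ have the given law, and let $Z$ be independent of $(X,Y)$ with law $m_{t+1}$. Join $X$ to $Z$, and $Z$ to $Y$, by the lifts of point (1) conditioned on their endpoints.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}]
Put $L=\lceil T^{1/3}\rceil$, $\delta=\frac12T^{-1/3}$ and $n=\lfloor T/(L+2)\rfloor$. Divide $[0,T]$ into blocks $J_1,\dots,J_{n+1}$, separated by $n$ gaps of length $2$. The first $n$ blocks have length $L$. The last one has length less than $L+2$ and may be a point.

Split each block into intervals of length one, with possibly a shorter one at the end of $J_{n+1}$. Apply Theorem \ref{thm:main}(2) on each interval, and concatenate the lifts within each block. We obtain a random path $\gamma_i$ on $J_i$, with marginals $m_t$, whose energy $E_i$ satisfies
\[
0\le E_i\le D:=\frac{C(L+2)}\delta,\qquad\sum_{i=1}^{n+1}\EE E_i\le\sigma_v(Q)+C\delta(T+1).
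\]

We claim that the $\gamma_i$ can be coupled so that each sum $S_i=E_1+\dots+E_i$ almost surely lies in a deterministic interval of length $D$. This holds for $i=1$. For the inductive step we use the classical antithetic coupling. Let $F$ and $G$ be the quantile functions of $S_i$ and $E_{i+1}$. Both are nondecreasing on $(0,1)$ and have oscillation at most $D$. Each increment of $\theta\mapsto F(\theta)+G(1-\theta)$ is the difference of two numbers in $[0,D]$, so this function also has oscillation at most $D$. By disintegration, we can couple $\gamma_{i+1}$ with $(\gamma_1,\dots,\gamma_i)$ so that $(S_i,E_{i+1})$ has the law of $(F(\theta),G(1-\theta))$, with $\theta$ uniform. This proves the claim. In particular, $S_{n+1}\le\EE S_{n+1}+D$ almost surely.

Fill each gap by Lemma \ref{lem:shuffle}(2), conditionally on the end of $\gamma_i$ and the start of $\gamma_{i+1}$. The result is a lift of $m$ on $[0,T]$ under which, almost surely,
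\[
E\le\sigma_v(Q)+C\Big(\delta(T+1)+\frac{L+2}\delta+n\Big)\le\sigma_v(Q)+CT^{2/3}.
\]

For the last assertion, take the velocity given by Theorem \ref{thm:speed}. It satisfies $\sigma_v(Q)=\Act(m)$ and $\|v\|_{\infty,q}\le\Lambda$. Since $q<d/(d-1)$, the pair $(\infty,q)$ is admissible, and Lemma \ref{lem:GN} bounds the trace constant on unit intervals in terms of $d$, $q$ and $\Lambda$.
\end{proof}

\appendix

\section{Notations}\label{app:notation}

\begin{itemize}
\item $\T^d=\R^d/\mathbb{Z}^d$ carries its flat metric and its Lebesgue measure $dx$. The open ball of radius $\ell$ centred at the origin is $B_\ell$. The symbol $\nabla$ denotes the gradient in $x$.
\item Measures are nonnegative Borel measures. $\PP(X)$ is the set of probability measures on $X$, and $\sharp$ denotes the push-forward. The Wasserstein distance of order $q$ is $d_q$.
\item The space of paths is $C([0,T],\T^d)$ with the uniform distance. We set $E(\gamma)=+\infty$ if $\gamma$ is not absolutely continuous. Then $E$ is lower semicontinuous, and its sublevel sets $\Gamma^R$ are compact. All definitions apply in the same way to other time intervals.
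\item Let $\eta$ be a finite measure on paths with $\int E\,d\eta<\infty$, and put $n_t=e_t\sharp\eta$. Its mean velocity is the field $w$ such that
\[
\int_0^T\!\!\int\langle F,w\rangle\,dn_t\,dt=\int\!\!\int_0^T\langle F(t,\gamma(t)),\dot\gamma(t)\rangle\,dt\,d\eta
\]
for all bounded Borel $F:Q\to\R^d$. By the chain rule, $(n,w)$ solves the continuity equation. By Jensen's inequality,
\begin{equation}\label{jensen}
|w|^q\,n_t\,dt\le\sigma_\eta .
\end{equation}
\item To concatenate lifts on two adjacent intervals, we draw the common endpoint from the common marginal, and then the two paths from their conditional laws.
\end{itemize}

\section{Measure theory and other classical tools}\label{app:tools}

The first result is \cite[Theorem 8.2.1]{AGS}. It passes to the torus through a smooth embedding in $\R^{2d}$.

\begin{theorem}[Superposition principle]\label{thm:super}
Let $(m_t)$ be a narrowly continuous family of finite measures on $\T^d$ solving \eqref{CE}, with $\iint|v|^q\,dm_t\,dt<\infty$. Then there is a finite measure $\eta$, concentrated on absolutely continuous solutions of $\dot\gamma=v(t,\gamma)$, such that $e_t\sharp\eta=m_t$ for all $t$.
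\end{theorem}

For the next statement, see \cite[Theorem 8.3.1]{AGS} and \cite{Lisini}.

\begin{theorem}\label{thm:speed}
A flow has a velocity if and only if it is absolutely continuous for $d_q$ with metric speed $|m'|\in L^q(0,T)$. In that case, every velocity satisfies $\|v(t,\cdot)\|_{L^q(m_t)}\ge|m'|(t)$ for almost every $t$, and some velocity gives equality for almost every $t$.
\end{theorem}

The following two statements are special cases of \cite[Proposition 7.33]{BS} and of Sion's theorem \cite{Sion}, respectively.

\begin{theorem}[Measurable selection]\label{thm:select}
Let $F:X\to Y$ be a continuous surjection between compact metric spaces, and let $h:X\to\R$ be continuous. Then $F$ has a Borel right inverse that selects a minimizer of $h$ in each fibre.
\end{theorem}

\begin{theorem}[Minimax]\label{thm:minimax}
Let $X$ and $Y$ be nonempty convex subsets of topological vector spaces, with $X$ compact. If $\Psi:X\times Y\to\R$ is affine and continuous in each variable, then $\min_X\sup_Y\Psi=\sup_Y\min_X\Psi$.
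\end{theorem}

The last statement is the periodic form of the inequality in \cite{Nirenberg}.

\begin{theorem}[Gagliardo--Nirenberg inequality]\label{thm:GN}
Let $1<r<\infty$, $\theta\in[0,1]$ and $1/\alpha=1/r-\theta/d\ge0$, with $(\theta,\alpha)\ne(1,\infty)$. Then there is $C=C(d,r,\theta)$ such that, for all $\varphi\in W^{1,r}(\T^d)$,
\[
\|\varphi\|_{L^\alpha}\le C\big(\|\varphi\|_{L^r}+\|\varphi\|_{L^r}^{1-\theta}\|\nabla\varphi\|_{L^r}^\theta\big).
\]
\end{theorem}

\end{document}
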